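Claude

*Autonomous unpublished manuscript*

*Article*

# Robustness and Inconsistency of Minimum Empirical Divergence Estimators with Many Moment Conditions

**Abstract:** Minimum empirical divergence estimators are regarded as non-robust because their influence functions are unbounded. We show that a large number $l$ of moment conditions can truncate the residuals automatically, and that too many conditions can destroy consistency. First, consider a divergence with $\varphi(0)<\infty$, such as the Kullback–Leibler, Hellinger or $\chi^2$ divergence. Suppose that the residuals are nondegenerate and Lipschitz, with second moments. Suppose also that the instruments are well spread and still identify the parameter when required to vanish at any $4s$ observations. Then the error is $O(l/\sqrt{ns})$ with probability $1-4e^{-s}$, even if an adversary replaces $s$ observations, leaving their instruments unchanged. Imposing the conditions of an ordinary, well-identified moment model on $16s$ blocks therefore gives the optimal rate $\sqrt{s/n}$, without a reference distribution. Second, we find the exact limit of the criterion at strictly feasible parameters when $l/n\to\alpha$ and all but a fixed number of instruments are independent Gaussian noise. It follows that, for every $\alpha\in(0,1/2)$, empirical likelihood, exponential tilting and every other power divergence estimator with nonnegative weights are each inconsistent in some linear model with bounded symmetric errors independent of the instruments, however strong the instruments are.

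**Keywords:** moment condition models; divergences; robustness; empirical likelihood; many instruments

## 1. Introduction

A moment condition model specifies a parameter $\theta_0$ in a compact set $\Theta\subset\mathbb R^d$ through $l$ equations

$$E\,g_i(\theta_0)=0,\qquad g_i(\theta):=Z_i\,\rho(X_i,\theta),\qquad i=1,\dots,n. \tag{1}$$

The residual $\rho$ is $\mathbb R^p$-valued and continuous in $\theta$, and $Z_i$ is an $l\times p$ matrix of instruments. Every unconditional model has this form, with $Z_i=I_p$.

The empirical likelihood (EL) [1], exponential tilting (ET) [2] and continuous updating (CU) [3] estimators all belong to the class of minimum empirical divergence estimators of Broniatowski and Keziou [4]. For fixed $l$ these estimators are efficient, and the bias of order $1/n$ of EL does not grow with $l$ [5]. Their influence functions, however, are generally unbounded [6].

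Robust alternatives based on the multidimensional Huber function were proposed in [7,8]. Toma [9] sought such an alternative for every divergence, by truncating the estimating function of the dual variable. Truncation changes the moment conditions, so these methods need a correcting shift. This shift is computed under a reference distribution or, in [9], under the unknown true one. Other approaches protect against shrinking Hellinger neighbourhoods [10], filter the sample [11], or use bias-corrected Student-type moments [12].

A separate literature lets $l$ grow, but much more slowly than $n$ [13–15]. When $l$ is proportional to $n$, limited information maximum likelihood is consistent in the homoskedastic linear model [16], and CU test statistics have been studied at the true parameter under symmetry [17]. We know of no result giving the limit of the EL or ET estimator in this regime.

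In the present paper, we connect the two questions. A weighted outlier must be balanced in all $l$ equations, so many equations force its weight to be small. This has three consequences.

1. If $\varphi(0)<\infty$, the unmodified estimator resists adversarial outliers and has exponential deviation bounds. This requires second moments and nondegeneracy conditions on the residuals and instruments (Theorem 1). For an ordinary moment model, block indicators are suitable instruments and give the optimal rate. They also preserve efficiency on clean data, under further moment, smoothness and growth conditions (Proposition 1).
2. If $l/n\to\alpha$ and all but a fixed number of instruments are Gaussian noise, then the criterion has an explicit variational limit at strictly feasible parameters. No moment of the residual is needed (Theorem 2).
3. For each $\alpha\in(0,1/2)$, each of our divergences with nonnegative weights gives an inconsistent estimator in some homoskedastic linear model with symmetric errors (Theorem 3). Thus the favourable bias of EL does not extend to proportionally many instruments.

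Square-root contamination rates are known for specially designed estimators [11,18]. What is new in Theorem 1 is that the classical criteria achieve them. The closest precedent is the estimator of a scalar mean of Minsker and Ndaoud [19], which weights block means using their standard deviations.

Our proofs use the small-ball method [20], the null space property underlying $\ell_1$ error correction [21], and Gordon's theorem [22] in the manner of [23,24]. Effective scores resembling the one in Remark 3 occur in high-dimensional regression [25].

The paper is organized as follows. Section 2 defines the estimators. Section 3 states the results and Section 4 concludes. The proofs are in Appendix A.

## 2. Minimum Empirical Divergence Estimators

### 2.1. Statistical Divergences

Throughout, $c,C$ denote positive constants that may change from line to line. Let $\varphi:\mathbb R\to[0,\infty]$ be convex and lower semicontinuous. We assume that, on $(0,\infty)$, it is three times continuously differentiable, with $\varphi''>0$, $\varphi(1)=0$, $\varphi''(1)=1$ and

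$$|x\varphi'(x)|+x^2\varphi''(x)\le C\{1+\varphi(x)\}. \tag{2}$$

We consider two cases:

- The divergence is *positive*, meaning that $\varphi=\infty$ on $(-\infty,0)$. Only probability measures are then allowed.
- The divergence is the $\chi^2$ divergence on signed measures, with $\varphi(x)=(x-1)^2/2$ on $\mathbb R$. This gives the CU estimator.

All the power divergences [26],

$$\varphi_\gamma(x)=\frac{x^\gamma-\gamma x+\gamma-1}{\gamma(\gamma-1)},\qquad x>0,$$

satisfy (2), including the limits $\gamma=0$ (EL) and $\gamma=1$ (ET). The value $\varphi_\gamma(0)$ is finite exactly when $\gamma>0$.

### 2.2. The Estimators

With $\inf\emptyset=\infty$, the empirical divergence is

$$\hat D(\theta):=\inf\Big\{\frac1n\sum_{i=1}^n\varphi(w_i):\ \sum_{i=1}^n w_i=n,\ \sum_{i=1}^n w_ig_i(\theta)=0\Big\}. \tag{3}$$

It is lower semicontinuous, and $\hat\theta_\varphi$ denotes any of its minimizers on $\Theta$.

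Let $\varphi^*$ be the convex conjugate of $\varphi$, and put

$$f(y):=-\varphi^*(-y)=\inf_x\{\varphi(x)+xy\}.$$

This function is concave, $f\le\varphi(0)$, and $f(y)=y-y^2/2+O(|y|^3)$ near zero. Its definition gives

$$n\hat D(\theta)\ge\sum_{i=1}^n f\big(t^\top g_i(\theta)\big),\qquad t\in\mathbb R^l. \tag{4}$$

## 3. Estimators with Many Moment Conditions

### 3.1. Robustness

Here the $X_i$ are independent, $E\rho(X_i,\theta_0)=0$, and the $Z_i$ are nonrandom. Random instruments are handled by conditioning. Let

$$\mathcal E:=\{(Z_1^\top t,\dots,Z_n^\top t):t\in\mathbb R^l\}$$

be the space of linear combinations of the instruments, with norm $\|a\|^2=\sum_i|a_i|^2$.

**Assumption 1.** There are $\sigma>0$, $\mu\in(0,1]$ and an integer $1\le s\le l$ such that:

(a) There are variables $Y_i=Y_i(X_i)$ with $EY_i^2\le\sigma^2$ such that, for all $\theta,\theta'\in\Theta$ and $v\in\mathbb R^p$,

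$$|\rho(X_i,\theta_0)|\le Y_i,\qquad |\rho(X_i,\theta)-\rho(X_i,\theta')|\le Y_i|\theta-\theta'|,\qquad E|v^\top\rho(X_i,\theta_0)|\ge\mu|v|.$$

(b) The sample is partitioned into cells $I_j$, possibly only one. The space $\mathcal E$ is a direct sum of spaces $\mathcal E_j$ supported on $I_j$, and

$$\sum_{i\in I_j}|a_i|\ge\mu\,|I_j|^{1/2}\|a\|,\qquad a\in\mathcal E_j.$$

(c) For each $\theta$ and each set $O$ of at most $4s$ indices, some $a\in\mathcal E$ vanishes on $O$ and satisfies $\max_i|a_i|\le1$ and

$$\frac1n\sum_{i=1}^n a_i^\top E\rho(X_i,\theta)\ge\mu|\theta-\theta_0|.$$

Condition (b) says that, within a cell, no combination of instruments is concentrated on a few observations. It holds automatically for group indicators. Condition (c) expresses the redundancy of the moment conditions.

An *$s$-replacement* is a sample in which at most $s$ of the $X_i$ have been changed arbitrarily, with knowledge of all the data. The $Z_i$ are unchanged.

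**Theorem 1.** *Suppose that $\varphi(0)<\infty$ and Assumption 1 holds. With probability at least $1-4e^{-s}$, the estimator computed from any $s$-replacement satisfies*

$$|\hat\theta_\varphi-\theta_0|\le C\,\frac{l}{\sqrt{ns}}. \tag{5}$$

*The constant depends only on $\varphi,\sigma,\mu,d$ and the diameter of $\Theta$.*

An ordinary model $E\rho(X,\theta_0)=0$ can be given the required redundancy. Split the sample into $16s\le n$ fixed blocks $I_j$ whose sizes differ by at most one, and impose

$$\sum_{i\in I_j}w_i\,\rho(X_i,\theta)=0\qquad\text{for every }j. \tag{6}$$

This is (3) with $l=16sp$. Each condition remains exactly valid on the whole semiparametric model, so no shift is needed. The instruments are only block labels, so entire observations may be corrupted.

**Proposition 1.** *Let $\varphi(0)<\infty$. Let the $X_i$ be i.i.d. and satisfy Assumption 1(a), and suppose that $|E\rho(X,\theta)|\ge2\mu|\theta-\theta_0|$ on $\Theta$. Consider the estimator defined by (6).*

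(i) *With probability at least $1-4e^{-s}$, every $s$-replacement gives $|\hat\theta_\varphi-\theta_0|\le C\sqrt{s/n}$, where $C$ may also depend on $p$.*

(ii) *Suppose further that $\theta_0$ is an interior point and that $\rho$ is twice continuously differentiable near it. Suppose that $\rho$ and these derivatives are dominated there by a variable with moments of all orders. If $s\to\infty$ and $s\le n^{1/2-\eta}$ for some $\eta>0$, then on uncontaminated data*

$$\sqrt n(\hat\theta_\varphi-\theta_0)\ \Rightarrow\ N\big(0,(\Gamma^\top\Omega^{-1}\Gamma)^{-1}\big),$$

*where $\Gamma=E\,\partial_\theta\rho(X,\theta_0)$ and $\Omega=E\,\rho(X,\theta_0)\rho(X,\theta_0)^\top$. This is the efficient covariance matrix.*

**Remark 1.** A standard example shows that the rate in (i) is optimal under second moments. Take $\rho=x-\theta$. Compare the uniform law on $\{-1,1\}$ with its mixture, of weight $s/(2n)$, with a point mass at $\sqrt{n/s}$. The means differ by $\sqrt{s/n}/2$. The samples can be coupled so that, with probability at least $1/2$, they differ in at most $s$ places. Hence no estimator has error below $\sqrt{s/n}/4$ for all $s$-replacements with probability above $3/4$ under both laws.

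**Remark 2.** The condition $\varphi(0)<\infty$ cannot be dropped, whatever the value of $l$. Let $\varphi(0)=\infty$, $\rho=y-\theta x$ with $\theta$ scalar, and $Z_1\ne0$. Choose any $\theta'$ at which observations $2,\dots,n$ satisfy the moment equations with strictly positive weights. Replace $(y_1,x_1)$ by $(R\theta',R)$.

Then $\hat D(\theta')$ is finite and does not depend on $R$. Outside any neighbourhood of $\theta'$, the constraints force $w_1=O(1/R)$, so $\hat D\to\infty$ uniformly as $R\to\infty$. A single outlier therefore moves $\hat\theta_\varphi$ to $\theta'$.

Theorem 1 also applies to continuous instruments, without blocks.

**Assumption 2.** We have $p=1$ and $Z_i=A_n(W_i^\top,V_i^\top)^\top$, with $A_n$ invertible. The pairs $(X_i,W_i)$ are i.i.d. with a fixed law, $W_i\in\mathbb R^q$ and $E|W_i|^2<\infty$. The $V_i$ are i.i.d. $N(0,I_{l-q})$ and independent of these pairs.

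The estimator does not depend on $A_n$ and does not need to know $W$. The assumption covers Gaussian instruments with any nonsingular covariance matrix, provided that $X$ depends on them through $q$ linear indices whose joint law with $X$ is fixed. Every original instrument may then be relevant.

**Proposition 2.** *Let $\varphi(0)<\infty$, $\rho=y-x^\top\theta$, and let Assumption 2 hold. Suppose that $W$ is bounded, $E[WW^\top]$ is nonsingular and $E[Wx^\top]$ has rank $d$. Conditionally on $W$, suppose that $\rho(X,\theta_0)$ is centred and Assumption 1(a) holds with fixed constants.*

*There is $c>0$ such that, if $l\le cn$ and $s=\lfloor cl/\log(n/l)\rfloor\ge1$, then with probability at least $1-4e^{-s}-o(1)$ every $s$-replacement gives*

$$|\hat\theta_\varphi-\theta_0|\le C\sqrt{(l/n)\log(n/l)}.$$

### 3.2. Asymptotic Properties

Now let $l/n\to\alpha\in(0,1)$. Write $U=\rho(X,\theta)$, and let $H\sim N(0,1)$ be independent of $(X,W)$. A random variable $w$, jointly distributed with $(U,W,H)$, is *admissible* at $\theta$ if $wU\in L^2$ and

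$$Ew=1,\qquad E[wUW]=0,\qquad E[wUH]\ge\sqrt\alpha\,\|wU\|_2. \tag{7}$$

It is *strictly admissible* if the last inequality is strict. Define

$$D_\alpha(\theta):=\inf\{E\varphi(w):\ w\text{ is admissible at }\theta\}. \tag{8}$$

By Jensen's inequality, $w$ may be taken to be a function of $(U,W,H)$. We call $\theta$ *regular* if some strictly admissible $w$ has $E\varphi(w)<\infty$.

**Theorem 2.** *Let Assumption 2 hold, with $l/n\to\alpha\in(0,1)$.*

(i) *At every regular $\theta$, $\hat D(\theta)\to D_\alpha(\theta)$ in probability.*

(ii) *Suppose that regular points exist, and let $d_\alpha$ be the infimum of $D_\alpha$ over them. Then $\Theta_\alpha:=\{\theta:D_\alpha(\theta)\le d_\alpha\}$ is nonempty and compact, and $\operatorname{dist}(\hat\theta_\varphi,\Theta_\alpha)\to0$ in probability. In particular, if $D_\alpha$ has a unique minimizer and that point is regular, then $\hat\theta_\varphi$ converges to it.*

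The theorem uses neither correct specification nor any moment of $\rho$. The $l-q$ Gaussian equations reduce to the single inequality in (7).

If $P(\rho(X,\theta)=0)=0$ for all $\theta$, then every point with $D_\beta(\theta)<\infty$ for some $\beta>\alpha$ is regular. In that case, $\Theta_\alpha$ is exactly the set of minimizers whenever the monotone function $\beta\mapsto\inf_\Theta D_\beta$ is finite and right-continuous at $\alpha$.

**Remark 3.** The truncation can be seen in the optimality conditions. For $t_0\in\mathbb R$, $t\in\mathbb R^q$ and $\nu,\kappa>0$, let $w$ solve

$$t_0+U(t^\top W+\nu H)-\kappa U^2w\in\partial\varphi(w). \tag{9}$$

Suppose that these parameters satisfy the estimating equations

$$Ew=1,\qquad E[wUW]=0,\qquad E[wUH]=\alpha\nu/\kappa,\qquad E(wU)^2=\alpha\nu^2/\kappa^2.$$

For every admissible $w'$, the subgradient and Cauchy–Schwarz inequalities give

$$E\varphi(w')-E\varphi(w)\ge\nu E[w'UH]-\kappa E[(wU)(w'U)]\ge0.$$

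Thus $w$ attains (8). For EL, and whenever $\varphi(0)<\infty$, the function $-x\varphi'(x)$ is bounded above. Multiplying (9) by $w$ then shows that $wU$ stays bounded as $|U|\to\infty$, for fixed $(W,H)$. The term $\kappa U^2w$ plays the role assigned to the Huber function in [9].

### 3.3. Inconsistency of Estimators with Nonnegative Weights

One expects truncation to cause a bias when the errors are skewed. The next result shows that symmetry does not prevent inconsistency. Consider the model

$$y=\theta_0x+u,\qquad x=\pi W+v, \tag{10}$$

where $\rho=y-\theta x$, the variable $W$ is uniform on $\{-1,1\}$, and $(u,v)$ is independent of $W$. The other instruments are as in Assumption 2.

**Theorem 3.** *For every positive divergence and every $\alpha\in(0,1/2)$, there is a finitely supported, centrally symmetric law of $(u,v)$ with the following property. For every $\pi\ne0$ and every compact neighbourhood $\Theta$ of $\theta_0$, there is $\eta>0$ such that, when $l/n\to\alpha$,*

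$$P\big(\hat D(\hat\theta_\varphi)<\infty\ \text{ and }\ |\hat\theta_\varphi-\theta_0|\ge\eta\big)\to1.$$

The theorem includes EL, ET and the minimum Hellinger distance estimator. Neither stronger instruments nor a smaller parameter set restores consistency. The cost of balancing the Gaussian instruments depends on the shape of the residual distribution, and that shape changes with $\theta$.

**Remark 4.** In the same models, every estimator considered here is consistent when $l=o(n)$. For any $\delta\in(0,1)$, the weight $w=1+\delta\operatorname{sign}(uH)$ is strictly admissible at $\theta_0$ for small $\alpha$. Since $\hat D$ increases when instruments are added, Theorem 2 gives $\hat D(\theta_0)\to0$. On the other hand, (4) applied with $W$ alone gives $\hat D(\theta)\ge c|\theta-\theta_0|^2-o_P(1)$ uniformly. Hence $l=o(n)$ is the exact growth condition for consistency over the models (10) with bounded, nondegenerate symmetric errors and $\pi\neq0$, within the range $\limsup l/n<1/2$.

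**Remark 5.** The extension to signed measures in [4] removes the dependence on shape. For the $\chi^2$ divergence, suppose that $P(U\ne0)>\alpha$. Define $\kappa>0$ by $E[\kappa U^2/(1+\kappa U^2)]=\alpha$, and put

$$w^*=\frac{1+\sqrt\kappa\,UH}{(1-\alpha)(1+\kappa U^2)}.$$

Then $Ew^*=1$, $E(w^*)^2=1/(1-\alpha)$ and $\|w^*U\|_2=\sqrt{\alpha/\kappa}/(1-\alpha)$. The last condition in (7) holds with equality. Every admissible $w\in L^2$ satisfies

$$(1-\alpha)E[ww^*]=1+\sqrt\kappa\,E[wUH]-(1-\alpha)\kappa E[(wU)(w^*U)]\ge1.$$

Consequently $D_\alpha(\theta)\ge\alpha/\{2(1-\alpha)\}$, with equality if $E[WU/(1+\kappa U^2)]=0$. In the models of Theorem 3, $P(U\ne0)\ge1/2$ for all $\theta$, and equality holds at $\theta_0$. Thus $\theta_0$ does minimize the limit criterion for signed weights.

## 4. Conclusions

Under Assumption 1, redundant moment conditions make minimum empirical divergence estimators with $\varphi(0)<\infty$ robust. With blocks, this gives the optimal contamination rate without a reference distribution or an implicitly defined shift. Efficiency on clean data is kept under the conditions of Proposition 1(ii). With proportionally many instruments, the estimators with nonnegative weights can be inconsistent even for symmetric, homoskedastic errors.

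The number of blocks must be chosen according to the protection required, and corruption of the instrument matrices is not covered. Theorem 2 is proved for scalar residuals and Gaussian additional instruments, and it gives no limit law. Extending it to other designs and finding the fluctuations of EL around its limit remain open.

**Abbreviations:** i.i.d., independent and identically distributed; CU, continuous updating; EL, empirical likelihood; ET, exponential tilting.

## Appendix A

We use symmetrization, contraction, and the Efron–Stein and Gaussian concentration inequalities [27], together with the following results.

**Talagrand's inequality** [28]. Let $S$ be the supremum of the absolute values of a separable family of sums of independent centred terms. Suppose that the terms are bounded by $b$ and each sum has variance at most $v$. Then

$$P\{S>2ES+C\sqrt{vx}+Cbx\}\le e^{-x}.$$

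**Gordon's theorem** [22,29]. Let $G$ be a $k\times n$ standard Gaussian matrix and $S$ a closed subset of the unit sphere. Define its width by $\omega(S)=E\sup_{\xi\in S}h^\top\xi$, where $h\sim N(0,I_n)$. If $\omega(S)<k/\sqrt{k+1}$, then

$$P(\ker G\cap S\ne\emptyset)\le\exp\{-(k/\sqrt{k+1}-\omega(S))^2/2\}.$$

**Null space property** [29, Chapters 4 and 9]. Let $\eta\in(0,1)$ and $k\ge C_\eta m\log(en/m)$. With probability tending to one as $k\to\infty$, all $\xi\in\ker G$ and all sets $O$ with $|O|\le m$ satisfy $\|\xi_O\|_1\le\eta\|\xi_{O^c}\|_1$.

By (2), $\log(1+\varphi(x))$ is Lipschitz in $\log x$. Also, $\varphi$ is comparable to $(x-1)^2$ on $[1/4,4]$. Therefore, for $\lambda\in[1/2,2]$,

$$\varphi(\lambda x)\le C\{\varphi(x)+(\lambda-1)^2\}. \tag{A1}$$

For $\chi^2$, this holds directly on $\mathbb R$. For positive divergences, Taylor's formula also gives

$$|\varphi(\lambda x)-\varphi(x)-(\lambda-1)x\varphi'(x)|\le C(\lambda-1)^2\{1+\varphi(x)\} \tag{A2}$$

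whenever $\varphi(x)<\infty$, where $x\varphi'(x)$ is read as zero at $x=0$.

**Lemma A1.** *Let $\varphi(0)<\infty$, let Assumption 1(a),(b) hold, and let $l\le cn$ with $c$ small enough. With probability at least $1-e^{-l}$, every $l$-replacement has $\hat D(\theta_0)\le Cl/n$.*

**Proof.** Put $u_i=\rho(X_i,\theta_0)$. The function $y-f(y)$ is convex and behaves like $y^2/2$ at zero. Hence, for some $c_1\in(0,1]$,

$$f(y)\le f_1(y):=y-c_1\min(y^2,|y|).$$

For $K>0$, let $f_2=\max\{\min(f_1,\varphi(0)),-K\}$. This function is bounded, $3$-Lipschitz and zero at zero. Since $f_1(y)\ge-2|y|\ge-K-y^2/K$,

$$f(y)\le f_2(y)\le f_1(y)+y^2/K.$$

Assumption 1(a) and the Paley–Zygmund inequality now yield

$$Ef_2(v^\top u_i)\le-c\min(|v|^2,1)+\sigma^2|v|^2/K.$$

Fix a cell of size $n_j$ with $l_j=\dim\mathcal E_j\ge1$. By Assumption 1(b) and Paley–Zygmund, at least $\mu^2n_j/4$ coordinates of any $a\in\mathcal E_j$ have norm at least $\mu\|a\|/(2\sqrt{n_j})$. Thus $\sum_i\min(|a_i|^2,1)\ge c\|a\|^2$ when $\|a\|^2\le n_j$. Fixing $K$ large, we obtain $c_2>0$ such that

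$$\sum_{i\in I_j}Ef_2(a_i^\top u_i)\le-3c_2\|a\|^2,\qquad a\in\mathcal E_j,\quad \|a\|^2\le n_j. \tag{A3}$$

Let

$$S_r=\sup_{a\in\mathcal E_j,\ \|a\|^2\le r}\Big|\sum_{i\in I_j}\{f_2(a_i^\top u_i)-Ef_2(a_i^\top u_i)\}\Big|.$$

Let $\Pi_j$ be the orthogonal projection on $\mathcal E_j$, and let $\varepsilon_i$ be independent random signs. Symmetrization and contraction give

$$ES_r\le C\sqrt r\,E\|\Pi_j(\varepsilon_iu_i)_i\|\le C\sqrt{rl_j}.$$

Each sum has variance at most $Cr$. By Talagrand's inequality, $P(S_r>c_2r)\le e^{-cr}$ for $r\ge C_1l_j$.

Let $R_j$ be the least integer not below $C_1l_j$ such that $S_r\le c_2r$ for all integers $r\ge R_j$. Summing the preceding bound shows that $Ee^{cR_j}\le e^{Cl_j}$ for a smaller $c$. The $R_j$ are independent and $\sum_jl_j\le l$. Hence $\sum_jR_j\le Cl$ with probability at least $1-e^{-l}$.

Let $O$ be the set of replaced indices, and take $r=R_j+\lceil K|O\cap I_j|/c_2\rceil$. If $r\le n_j$, then (A3) and $f_2\ge-K$ give

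$$\sum_{i\in I_j\setminus O}f(a_i^\top u_i)\le-3c_2\|a\|^2+2c_2r,\qquad\|a\|^2\le r.$$

The left side is concave, vanishes at zero, and is negative on the boundary of this ball. It is therefore negative outside the ball, and its supremum over $\mathcal E_j$ is at most $2c_2r$. If $r>n_j$, that supremum is at most $\varphi(0)r$.

Each replaced observation contributes at most $\varphi(0)$. Summing over the cells, we obtain for the contaminated sample

$$\sup_t\sum_if\big(t^\top g_i(\theta_0)\big)\le Cl.$$

Since $f$ is finite near zero, Fenchel duality provides weights with $\sum_iw_ig_i(\theta_0)=0$ and $\sum_i\varphi(w_i)\le Cl$. By Jensen's inequality, their average $\bar w$ satisfies $|\bar w-1|\le C\sqrt{l/n}$. The weights $w_i/\bar w$ are feasible in (3), and (A1) completes the proof. □

**Proof of Theorem 1.** We may assume that $l/\sqrt{ns}$ is below a small constant, since otherwise (5) follows from the boundedness of $\Theta$. As $s\le l$, this makes $l/n$ small and $n$ large.

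Put $T=\sigma\sqrt{n/s}$ and $B=\{i:Y_i>T\}$. The variables $\min(Y_i^2/T^2,1)$ lie in $[0,1]$ and their means sum to at most $s$. By Chernoff's bound, their sum is at most $3s$ with probability at least $1-e^{-s}$. On this event,

$$|B|\le3s,\qquad\sum_{i\notin B}Y_i^2\le3n\sigma^2. \tag{A4}$$

Let $\xi_i(\theta)$ be the centred version of $\rho(X_i,\theta)1\{Y_i\le T\}$. Define the seminorm

$$N(y)=\sup\Big\{\sum_ia_i^\top y_i:\ a\in\mathcal E,\ \max_i|a_i|\le1\Big\}.$$

Suppose that the $y_i$ are independent and centred, with $|y_i|\le2T$ and $E|y_i|^2\le\sigma^2$. Projection on $\mathcal E$ gives $EN(y)\le\sigma\sqrt{nl}$. Thus, with probability at least $1-e^{-x}$,

$$N(y)\le C(\sqrt{nl}+\sqrt{nx}+Tx). \tag{A5}$$

Apply (A5) to $\xi(\theta_0)$ with $x=s$. This gives $N(\xi(\theta_0))\le C\sqrt{nl}$.

Next, take a $1/n$-net of $\Theta$ with at most $(Cn)^d$ points. At each of its points $\theta\ne\theta_0$, apply (A5) to $\{\xi(\theta)-\xi(\theta_0)\}/|\theta-\theta_0|$, with $x=s+d\log(Cn)$. The total failure probability is at most $e^{-s}$, and the bound is at most $C(\sqrt{nl}+\sqrt n\log n)\le\mu n/2$. By (A4), moving $\theta$ by $1/n$ changes $N(\xi(\theta))$ by at most $C$. Hence

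$$N(\xi(\theta))\le C\sqrt{nl}+\tfrac12\mu n|\theta-\theta_0|\qquad\text{for all }\theta\in\Theta. \tag{A6}$$

Fix $\theta$ and a replaced set $O$. Assumption 1(c) supplies a vector $a$ vanishing on $O\cup B$. Since $|\rho(X_i,\theta)|\le CY_i$, the total truncation bias satisfies

$$\sum_iE\big[|\rho(X_i,\theta)|1\{Y_i>T\}\big]\le Cn/T\le C\sqrt{ns}.$$

Together with (A6), this gives

$$\sum_ia_i^\top\rho(X_i,\theta)\ge\tfrac12\mu n|\theta-\theta_0|-C\sqrt{nl}.$$

This sum is unaffected by the replacement.

In (4), choose $t$ with $Z_i^\top t=ca_i/T$. For $c$ small, all the arguments of $f$ lie in an interval on which $f(y)\ge y-y^2$. Using (A4), we obtain

$$n\hat D(\theta)\ge c\sqrt{ns}\,|\theta-\theta_0|-C\sqrt{sl}-Cs.$$

Lemma A1 gives $n\hat D(\hat\theta_\varphi)\le n\hat D(\theta_0)\le Cl$, and (5) follows. The four exceptional events do not depend on the replacement and have total probability at most $4e^{-s}$. □

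**Proof of Proposition 1.** (i) The space $\mathcal E$ consists of the vectors that are constant on blocks, so Assumption 1(b) holds. The blocks meeting a set of $4s$ indices contain at most $n/2$ observations. Put $a_i=0$ on those blocks, and let $a_i$ be the unit vector in the direction of $E\rho(X,\theta)$ elsewhere. This verifies Assumption 1(c), and Theorem 1 applies.

(ii) The hypotheses imply that $\Omega$ is positive definite and $\Gamma$ has rank $d$. Let $\epsilon=n^{\eta/4}\sqrt{s/n}$, so that $\epsilon^2=o(n^{-1/2})$. By (i), $|\hat\theta_\varphi-\theta_0|<\epsilon$ with probability tending to one.

Rosenthal's inequality and a union bound show that the following hold with probability tending to one, uniformly over the blocks and over $|\theta-\theta_0|<\epsilon$:

- the block mean $\bar\rho_j(\theta)$ is $O(\epsilon)$;
- the block means of $\rho\rho^\top$ and $\partial_\theta\rho$ are $\Omega+O(\epsilon)$ and $\Gamma+O(\epsilon)$;
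- the envelope has bounded third moments in each block, and its maximum is $o(1/\epsilon)$.

Write $\rho_i=\rho(X_i,\theta)$, and consider the concave dual function

$$t_0-\frac1n\sum_j\sum_{i\in I_j}\varphi^*(t_0+t_j^\top\rho_i),$$

with associated weights $w_i=(\varphi^*)'(t_0+t_j^\top\rho_i)$. Here $(\varphi^*)'(y)=1+y+O(y^2)$.

For $|t_0|\le\epsilon$ and $t_j=O(\epsilon)$, the block mean of $w_i\rho_i$ is $\bar\rho_j+\Omega t_j+O(\epsilon^2)$. As a function of $t_j$, it is the gradient of a strictly convex function, and it points outwards on a sphere of radius $C\epsilon$. It therefore has a unique zero, continuous in $t_0$, and

$$t_j=-\Omega^{-1}\bar\rho_j+O(\epsilon^2).$$

The mean weight is then $1+t_0+O(\epsilon^2)$, which equals one for some $t_0=O(\epsilon^2)$. The resulting weights are feasible, so the dual value equals $\hat D(\theta)$.

The dual Hessian is negative definite, because the covariance matrix of $\rho$ in each block is positive definite. The implicit function theorem gives

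$$\nabla\hat D(\theta)=-\frac1n\sum_j\sum_{i\in I_j}w_i(\partial_\theta\rho_i)^\top t_j
=\Gamma^\top\Omega^{-1}\Big\{\frac1n\sum_i\rho(X_i,\theta_0)+\Gamma(\theta-\theta_0)\Big\}+O(\epsilon^2).$$

This gradient vanishes at $\hat\theta_\varphi$, and the central limit theorem finishes the proof. □

**Proof of Proposition 2.** We may take $A_n=I$. We verify that Assumption 1(b),(c) hold with one cell, with probability tending to one. Note that $s\ge1$ forces $l\to\infty$.

For unit $t$, the variable $t^\top Z_i$ has second moment bounded below and fourth moment bounded above. Thus $E|t^\top Z_i|\ge c$. The supremum over unit $t$ of the deviation of $n^{-1}\sum_i|t^\top Z_i|$ from its mean has expectation at most $C\sqrt{l/n}$, by symmetrization and contraction. The instrument matrix has operator norm $O(\sqrt n)$, both in mean square and with probability tending to one. The Efron–Stein inequality therefore bounds the variance of the supremum by $C/n$. For small $l/n$, these facts give (b).

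Let $V$ be the matrix with rows $V_i^\top$. For any fixed $\eta$, a small enough constant in the definition of $s$ gives the null space property of order $4s$ for $V^\top$.

Let $|O|\le4s$ and $z\in\mathbb R^O$. For $\xi\in\ker V^\top$, the functional $\xi_{O^c}\mapsto-z^\top\xi_O$ is then well defined, and its norm with respect to $\ell_1$ is at most $\eta\|z\|_\infty$. By the Hahn–Banach theorem, there is $b\in(\ker V^\top)^\perp=\operatorname{range}V$ with

$$b_O=z,\qquad\|b_{O^c}\|_\infty\le\eta\|z\|_\infty.$$

Put $m_i(\theta)=E[\rho(X_i,\theta)\mid W_i]$. This is linear in $\theta-\theta_0$ and bounded by $\sigma|\theta-\theta_0|$. By the law of large numbers, $|n^{-1}\sum_iW_im_i(\theta)|\ge c|\theta-\theta_0|$ for all $\theta$, with probability tending to one.

Let $v$ be the unit vector in the direction of this average. Take $z_i=v^\top W_i$ on $O$ and $a_i=v^\top W_i-b_i$. Then $a\in\mathcal E$ is bounded, vanishes on $O$, and

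$$\frac1n\sum_ia_im_i(\theta)\ge\{c-C(\eta+s/n)\}|\theta-\theta_0|.$$

Choosing $\eta$ and $s/n$ small and rescaling $a$ proves (c). Theorem 1 now applies conditionally on the instruments. □

For the next proofs, put $\bar\varphi=\varphi(0)+\varphi'(\infty)\in(0,\infty]$. If $\bar\varphi$ is finite, strict convexity gives $\varphi(x)<\varphi(0)+\varphi'(\infty)x$ for $x>0$. Hence every finite value of $D_\alpha$ is below $\bar\varphi$.

**Lemma A2.** *Let $(U_n,W_n,H_n)$ be arbitrary random vectors converging in law to $(\rho(X,\theta),W,H)$, with $|W_n|^2+H_n^2$ uniformly integrable. Suppose that $w_n$ satisfies (7) for $(U_n,W_n,H_n)$, with $\alpha_n\to\alpha$ in place of $\alpha$. If $\limsup E\varphi(w_n)\le b<\bar\varphi$, then $D_\alpha(\theta)\le b$.*

**Proof.** The sequence $w_n$ is bounded in $L^1$. Put $\nu_n=\|w_nU_n\|_2$ and $\zeta_n=w_nU_n/\nu_n$, with $\zeta_n=0$ if $\nu_n=0$. Along a subsequence, $\nu_n\to\nu\in[0,\infty]$ and

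$$(U_n,W_n,H_n,w_n,\zeta_n)\Rightarrow(U,W,H,w,\zeta).$$

The products $\zeta_nW_n$ and $\zeta_nH_n$ are uniformly integrable. If $\nu>0$, it follows that

$$E[\zeta W]=0,\qquad E[\zeta H]\ge\sqrt\alpha,\qquad E\zeta^2\le1.$$

The case $\nu=\infty$ would give $\zeta=0$, which is impossible. Thus $wU=\nu\zeta$ with $\nu<\infty$, and $w$ satisfies the last two conditions in (7). These also hold when $\nu=0$.

If $\varphi'(\infty)=\infty$, then $w_n$ is uniformly integrable. So $Ew=1$, and Fatou's lemma gives $E\varphi(w)\le b$.

Otherwise, the divergence is positive. Put $\lambda=\varphi'(\infty)$ and $m=Ew\in[0,1]$. The function $\varphi(x)-\lambda x$ is nonincreasing on $[0,\infty)$, and its negative part is $o(x)$ at infinity. This negative part is therefore uniformly integrable along $w_n$, and Fatou's lemma gives

$$E[\varphi(w)-\lambda w]\le b-\lambda.$$

If $m=0$, this contradicts $b<\bar\varphi$. Hence $w/m$ is admissible. Since $w/m\ge w$, monotonicity gives $E\varphi(w/m)-\lambda\le b-\lambda$. □

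**Proof of Theorem 2.** Take $A_n=I$ and $k=l-q$, and let $V$ be the $n\times k$ matrix with rows $V_i^\top$. For a closed set $F\subset\Theta$ and $b<\bar\varphi$, let $\mathcal A_n(F,b)$ be the set of vectors $\xi=(w_i\rho(X_i,\theta))_{i\le n}$ such that

$$\theta\in F,\qquad\sum_iw_i=n,\qquad\sum_i\varphi(w_i)\le nb,\qquad\sum_i\xi_iW_i=0.$$

This set is compact and independent of $V$. Moreover,

$$\min_F\hat D\le b\quad\Longleftrightarrow\quad\mathcal A_n(F,b)\cap\ker V^\top\ne\emptyset. \tag{A7}$$

Let $h_1,h_2,\dots$ be standard normal variables independent of each other and of the data, and write $h=(h_i)_{i\le n}$. Almost surely, the empirical law of $(\rho(X_i,\cdot),W_i,h_i)$ converges weakly in $C(\Theta)\times\mathbb R^{q+1}$, and the empirical second moments of $(W_i,h_i)$ converge. On this event, Lemma A2 applies to the empirical laws along every sequence $\theta_n\to\theta$.

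*Lower bound.* Suppose that $D_\alpha>b$ on $F$. Then, almost surely, $0\notin\mathcal A_n(F,b)$ for large $n$, and

$$\limsup_n\ \sup_{\xi\in\mathcal A_n(F,b)}\frac{h^\top\xi}{\sqrt n\,\|\xi\|}<\sqrt\alpha. \tag{A8}$$

Indeed, a failure of either statement would provide a subsequence $\theta_n\to\theta\in F$ and weights satisfying the hypotheses of Lemma A2. This would give $D_\alpha(\theta)\le b$.

We may ignore those $n$ for which $\mathcal A_n(F,b)$ is empty. For the others, $\sup_\xi h^\top\xi/\|\xi\|$ is $1$-Lipschitz in $h$. By Gaussian concentration and the Borel–Cantelli lemma, it differs from its conditional mean by $o(\sqrt n)$ almost surely. Thus (A8) also holds for the width of the normalized set, divided by $\sqrt n$. Gordon's theorem, applied conditionally on the $(X_i,W_i)$, and (A7) give

$$P\big(\min_F\hat D\le b\big)\to0. \tag{A9}$$

*Upper bound.* Let $\theta$ be regular and $D_\alpha(\theta)<b<\bar\varphi$. The constraints (7) are convex. Mixing a nearly optimal weight with a strictly admissible one gives a strictly admissible $w=w(U,W,H)$ with $E\varphi(w)<b$. Write $E[wUH]=\sqrt\beta\,\|wU\|_2$, where $\beta>\alpha$.

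Put $\bar g=(1,UW^\top)^\top$, $e_0=(1,0,\dots,0)^\top$ and

$$B=\{1/M\le|w|\le M,\ |U|+|W|\le M\}.$$

The ranges of the matrices $E[\bar g\bar g^\top1_B]$ increase with $M$ and eventually stabilize. For such an $M$, this range contains $w\bar g$ almost surely, and so it contains $E[w\bar g]=e_0$.

Evaluate $w$, $\bar g$ and $B$ at $(\rho(X_i,\theta),W_i,h_i)$. By the law of large numbers, there are almost surely vectors $\tau_n\to0$ such that, for large $n$, the weights

$$\tilde w_i=w_i-1_{B_i}\bar g_i^\top\tau_n$$

satisfy $n^{-1}\sum_i\tilde w_i\bar g_i=e_0$. The corrections tend to zero uniformly. They affect only weights in a compact subset of the interior of the domain of $\varphi$, at which the residuals are bounded. Consequently $\xi=(\tilde w_i\rho(X_i,\theta))_i$ eventually belongs to $\mathcal A_n(\{\theta\},b)$, and

$$\frac{h^\top\xi}{\sqrt n\,\|\xi\|}\to\sqrt\beta.$$

Let $K$ be the closed convex cone generated by $\mathcal A_n(\{\theta\},b)$, and let $K^\circ$ be its polar. Neither depends on $h$. Moreau's decomposition gives

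$$\|\Pi_{K^\circ}h\|^2=\|h\|^2-\|\Pi_Kh\|^2\le(1-\beta+o(1))n.$$

By Gaussian concentration, the unit vectors of $K^\circ$ form a set of width at most $\sqrt{(1-\beta+o(1))n}$.

If the compact convex set $\mathcal A_n(\{\theta\},b)$ misses $\ker V^\top$, strict separation yields a nonzero vector in $K^\circ\cap\operatorname{range}V$. But $\operatorname{range}V$ is distributed as the kernel of an $(n-k)\times n$ Gaussian matrix, and $1-\beta<1-\alpha$. By Gordon's theorem, this event has probability tending to zero. Therefore

$$P\big(\hat D(\theta)\le b\big)\to1. \tag{A10}$$

*Conclusion.* Part (i) follows from (A9) with $F=\{\theta\}$ and from (A10).

By Lemma A2, the sets $\{D_\alpha\le b\}$ are compact for $b<\bar\varphi$. They are nonempty for $b>d_\alpha$ and decrease to $\Theta_\alpha$ as $b\downarrow d_\alpha$. Hence $\Theta_\alpha$ is nonempty and compact.

Given $\eta>0$, let $F=\{\theta\in\Theta:\operatorname{dist}(\theta,\Theta_\alpha)\ge\eta\}$. By compactness, $D_\alpha>b$ on $F$ for some $b\in(d_\alpha,\bar\varphi)$. Some regular point has $D_\alpha<b$. Now (A9) and (A10) show that $P(\hat\theta_\varphi\in F)\to0$. □

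**Proof of Theorem 3.** By translation, we may take $\theta_0=0$. Let $\varepsilon,S_0,S_1,H,W$ be independent, where $\varepsilon$ is uniform on $\{-1,1\}$. Let $S_j$ equal $R_j>1$ with probability $\beta_j$, and $1$ otherwise. These constants are chosen below. For $\tau\in[0,1]$, put

$$U_\tau=\varepsilon\{(1-\tau)S_0+\tau S_1\}.$$

Call a function $w\ge0$ of $(\varepsilon,S_0,S_1,H)$ *feasible* at $\tau$ if $wU_\tau\in L^2$, $Ew=1$ and $E[wU_\tau H]\ge\sqrt\alpha\|wU_\tau\|_2$. Let $B(\tau)$ be the infimum of $E\varphi(w)$ over these functions. Finally, put

$$b(\beta)=\beta\varphi(0)+(1-\beta)\varphi\Big(\frac1{1-\beta}\Big).$$

*Step 1: a strictly feasible weight at $\tau=1$ costs less than $b(2\alpha)$.* For large $T$, take $\beta_1=2\alpha+T^{-2}<1$ and $\chi=\min\{(\varepsilon H)_+,T\}/T$. Define

$$w=\chi\quad\text{if }S_1=R_1,\qquad w=\frac{1-\beta_1E\chi}{1-\beta_1}\quad\text{otherwise}.$$

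Then $Ew=1$. Since $E[\varepsilon H\chi]\ge TE\chi^2$,

$$\lim_{R_1\to\infty}\frac{(E[wU_1H])^2}{E(wU_1)^2}\ge\beta_1E\min(H_+,T)^2=(2\alpha+T^{-2})\{\tfrac12-o(T^{-2})\}>\alpha.$$

So $w$ is strictly feasible for large $R_1$.

If $\varphi(0)<\infty$, convexity gives $\varphi(\chi)\le(1-\chi)\varphi(0)$. The other value of $w$ lies in $[1,1/(1-\beta_1)]$. Hence, for large $T$,

$$E\varphi(w)\le b(\beta_1)-\beta_1\varphi(0)E\chi\le b(2\alpha)+CT^{-2}-c/T<b(2\alpha).$$

If $\varphi(0)=\infty$, replace $\chi$ by $\max(\chi,\delta)$, with $\delta>0$ small enough to preserve strict feasibility. Then $E\varphi(w)<\infty=b(2\alpha)$.

In both cases, fix these choices and write $b_1=E\varphi(w)<b(2\alpha)$.

*Step 2: we can make $B(0)>b_1$.* Choose $\beta_0\in(0,2\alpha)$ with $b(\beta_0)>b_1$. Let $w$ be feasible at $0$, and put $\xi=wU_0$. Since $w\ge0$, we have $H\xi\le(\varepsilon H)_+|\xi|$. On $\{S_0=1\}$ we have $|\xi|=w$, and $Ew=1$. Thus, for every $M>0$,

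$$\sqrt\alpha\,\|\xi\|_2\le E[H\xi]\le\sqrt{\beta_0/2}\,\|\xi\|_2+M+\|H1\{|H|>M\}\|_2\,\|\xi\|_2.$$

Taking $M$ large shows that $\|\xi\|_2\le C$, with $C$ independent of $R_0$ and $w$. Hence $m:=E[w1\{S_0=R_0\}]\le C/R_0$. Jensen's inequality gives

$$E\varphi(w)\ge\beta_0\varphi\Big(\frac m{\beta_0}\Big)+(1-\beta_0)\varphi\Big(\frac{1-m}{1-\beta_0}\Big).$$

The right side tends to $b(\beta_0)$ as $m\to0$. For large $R_0$, we therefore have $B(0)>b_1\ge B(1)$.

*Step 3: $B$ has a negative derivative somewhere.* Put $r=U_\tau/U_{\tau'}$, which equals $1+O(|\tau-\tau'|)$ uniformly. If $w$ is feasible at $\tau$, then $wr/E[wr]$ is feasible at $\tau'$, and strict feasibility is preserved. By (2) and (A2), for nearby $\tau,\tau'$ this map multiplies $1+E\varphi(w)$ by at most $1+C|\tau-\tau'|$.

It follows that $B$ is finite and Lipschitz on $[0,1]$, and that every $\tau$ has a strictly feasible weight of finite cost. By convexity, $B(\tau)$ is also the infimum over strictly feasible weights. Since $B(1)<B(0)$, there is $\tau\in(0,1)$ with $B'(\tau)<0$.

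*Step 4: the model.* For this $\tau$, take

$$u=U_\tau,\qquad v=\varepsilon(S_0-S_1).$$

Their joint law is finitely supported and centrally symmetric. It does not depend on $\pi$ or $\Theta$. For small $\theta$, the residual in (10) is

$$\rho(X,\theta)=U_{\tau+\theta}-\theta\pi W.$$

Averaging an admissible weight over $W$ shows that $D_\alpha(0)\ge B(\tau)$.

For small $\theta>0$, choose $w$ strictly feasible at $\tau+\theta$ with $E\varphi(w)\le B(\tau+\theta)+\theta^2$. Put

$$r=\frac{U_{\tau+\theta}}{U_{\tau+\theta}-\theta\pi W},\qquad\lambda=\frac r{E[wr]}.$$

Then $\lambda w\rho(X,\theta)$ is a positive multiple of $wU_{\tau+\theta}$, which is independent of the centred variable $W$. Thus $\lambda w$ is strictly admissible at $\theta$.

Since $r=1+\theta\pi W/U_{\tau+\theta}+O(\theta^2)$, we have uniformly

$$\lambda-1=O(\theta),\qquad E[\lambda-1\mid\varepsilon,S_0,S_1,H]=O(\theta^2).$$

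By (2) and (A2), $E\varphi(\lambda w)\le E\varphi(w)+O(\theta^2)$. Hence every sufficiently small $\theta>0$ is regular, belongs to $\Theta$, and satisfies

$$D_\alpha(\theta)\le B(\tau+\theta)+O(\theta^2)<B(\tau)\le D_\alpha(0).$$

The compact set $\Theta_\alpha$ therefore excludes $\theta_0=0$. By Theorem 2, with probability tending to one, the minimum of $\hat D$ is finite and $\hat\theta_\varphi$ stays outside a fixed neighbourhood of $\theta_0$. □

## References

1. Qin, J.; Lawless, J. Empirical likelihood and general estimating equations. *Ann. Stat.* **1994**, *22*, 300–325.
2. Kitamura, Y.; Stutzer, M. An information-theoretic alternative to generalized method of moments estimation. *Econometrica* **1997**, *65*, 861–874.
3. Hansen, L.P.; Heaton, J.; Yaron, A. Finite-sample properties of some alternative GMM estimators. *J. Bus. Econ. Stat.* **1996**, *14*, 262–280.
4. Broniatowski, M.; Keziou, A. Divergences and duality for estimation and test under moment condition models. *J. Stat. Plan. Inference* **2012**, *142*, 2554–2573.
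5. Newey, W.K.; Smith, R.J. Higher order properties of GMM and generalized empirical likelihood estimators. *Econometrica* **2004**, *72*, 219–255.
6. Toma, A. Robustness of dual divergence estimators for models satisfying linear constraints. *C. R. Math. Acad. Sci. Paris* **2013**, *351*, 311–316.
7. Ronchetti, E.; Trojani, F. Robust inference with GMM estimators. *J. Econom.* **2001**, *101*, 37–69.
8. Keziou, A.; Toma, A. A robust version of the empirical likelihood estimator. *Mathematics* **2021**, *9*, 829.
9. Toma, A. Robust Z-estimators for semiparametric moment condition models. *Entropy* **2023**, *25*, 1013.
10. Kitamura, Y.; Otsu, T.; Evdokimov, K. Robustness, infinitesimal neighborhoods, and moment restrictions. *Econometrica* **2013**, *81*, 1185–1201.
11. Rohatgi, D.; Syrgkanis, V. Robust generalized method of moments: A finite sample viewpoint. *arXiv* **2021**, arXiv:2110.03070.
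12. Forneron, J.-J. Occasionally misspecified. *arXiv* **2023**, arXiv:2312.05342.
13. Donald, S.G.; Imbens, G.W.; Newey, W.K. Empirical likelihood estimation and consistent tests with conditional moment restrictions. *J. Econom.* **2003**, *117*, 55–93.
14. Newey, W.K.; Windmeijer, F. Generalized method of moments with many weak moment conditions. *Econometrica* **2009**, *77*, 687–719.
15. Chang, J.; Chen, S.X.; Chen, X. High dimensional generalized empirical likelihood for moment restrictions with dependent data. *J. Econom.* **2015**, *185*, 283–304.
16. Bekker, P.A. Alternative approximations to the distributions of instrumental variable estimators. *Econometrica* **1994**, *62*, 657–681.
17. Boot, T.; Ligtenberg, J.W. Identification- and many instrument-robust inference via invariant moment conditions. *arXiv* **2023**, arXiv:2303.07822.
18. Lugosi, G.; Mendelson, S. Robust multivariate mean estimation: The optimality of trimmed mean. *Ann. Stat.* **2021**, *49*, 393–410.
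19. Minsker, S.; Ndaoud, M. Robust and efficient mean estimation: An approach based on the properties of self-normalized sums. *Electron. J. Stat.* **2021**, *15*, 6036–6070.
20. Mendelson, S. Learning without concentration. *J. ACM* **2015**, *62*, 21.
21. Candès, E.J.; Tao, T. Decoding by linear programming. *IEEE Trans. Inf. Theory* **2005**, *51*, 4203–4215.
22. Gordon, Y. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*; Springer: Berlin, Germany, 1988; pp. 84–106.
23. Amelunxen, D.; Lotz, M.; McCoy, M.B.; Tropp, J.A. Living on the edge: Phase transitions in convex programs with random data. *Inf. Inference* **2014**, *3*, 224–294.
24. Thrampoulidis, C.; Oymak, S.; Hassibi, B. Regularized linear regression: A precise analysis of the estimation error. *Proc. Mach. Learn. Res.* **2015**, *40*, 1683–1709.
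25. El Karoui, N.; Bean, D.; Bickel, P.J.; Lim, C.; Yu, B. On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci. USA* **2013**, *110*, 14557–14562.
26. Cressie, N.; Read, T.R.C. Multinomial goodness-of-fit tests. *J. R. Stat. Soc. Ser. B* **1984**, *46*, 440–464.
27. Boucheron, S.; Lugosi, G.; Massart, P. *Concentration Inequalities*; Oxford University Press: Oxford, UK, 2013.
28. Massart, P. About the constants in Talagrand's concentration inequalities for empirical processes. *Ann. Probab.* **2000**, *28*, 863–884.
29. Foucart, S.; Rauhut, H. *A Mathematical Introduction to Compressive Sensing*; Birkhäuser: New York, NY, USA, 2013.
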